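# A min-cost flow formula for the entanglement spectrum of resolved random tensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Schmidt coefficients of a Gaussian random tensor network at every scale, down to the smallest one. We assume that the network is *resolved*: apart from the source and the sink, every element of its min-cut partial order is a single vertex. This class contains all circuits of square Gaussian gates, with no series-parallel or planarity assumption. For a fixed resolved network and large bond dimension $D$, we determine all Schmidt coefficients simultaneously, up to powers of $\log D$. The $j$-th smallest is given by a *minimum cost flow* of value $\log_D j$ in a new graph. It follows that the Rényi entropy of order $-1$ measures the volume swept out by the minimal cuts. When the new graph has no flow of positive value and zero cost, we also find the joint limiting law of the smallest coefficients. For circuits, we prove a lower bound of min-cost form at every size and every $D$. On the square lattice with diagonal bipartition we match it from above, uniformly in the size, up to a volume term of relative order $\log\log D/\log D$ and a boundary term.

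## 1. Introduction

Random tensor networks were proposed in [HNQ+16] as a tractable model of holographic entanglement. At large bond dimension $D$, the entropy of a boundary region is $F\log D$ to leading order, where $F$ is the size of a minimal cut. The reduced state has rank $D^F$ [CFS+16]. When several minimal cuts compete, its spectrum is not flat, and one may ask what the spectrum records about the region between them.

The empirical eigenvalue distribution converges for every graph [Has17]. Fitter, Loulidi and Nechita [FLN24] described the limit through a partial order built from a maximal flow, and computed it when this order is series-parallel. Hu and Nechita [HN25] showed that the order is canonical. Xu, Fu, Qiao and Tao [XFQT26] obtained the limit of the largest eigenvalue, by comparing the network with a Gaussian circuit.

These results do not locate the small eigenvalues, which spread over many powers of $D$ and are invisible to fixed moments. As far as we know, they were understood only for a single vertex [Ede88, Sza91, For93], for vertices in series [AKW13, KZ14], and hence for tensor products of these. Those cases rest on explicit joint densities.

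In this work we show that the whole spectrum is governed by a flow problem. Maximal flows describe its top. The rest is described by flows of smaller value and minimal cost. Optimal flows may run backwards through the network, and the answer is not determined by the partial order.

The proof starts by inverting the network. The inverse is again a random tensor network, on a graph in which each vertex has been split in two. A flow in that graph selects a flat part of the inverse, which gives one inequality. A solution of the dual linear program slices the inverse into Hilbert–Schmidt factors, which gives the other.

Several tools are borrowed. The decomposition of link states into flat pieces appears in [CLP+24], and optimization over such pieces appears in [DKR24]. We use the decoupling method of [CTV06]. Our flow duality is of the kind used by Frank [Fra80] for the Greene–Kleitman theorem.

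Our hypothesis that the network be resolved is a real restriction. It allows every partial order, and so every limiting measure of [FLN24]. It excludes the lattice example of that paper, in which entire columns merge into single elements of the order. We prove nothing about such merged elements.

Section 2 states the results. Section 3 reduces a resolved network to a circuit, and Section 4 treats the flow problem. Section 5 estimates moments of the inverse circuit. Sections 6 and 7 prove the formula for the eigenvalues and the limit law. Section 8 gives examples, and Section 9 treats networks of arbitrary size.

## 2. Main results

We use the model of [FLN24]. Let $G$ be a finite connected graph without loops, with vertex set $V$ and half-edges $E_\partial=A\sqcup B$, where $A,B\ne\emptyset$. Parallel edges are allowed. Place independent standard complex Gaussian tensors at the vertices and contract them with normalized maximally entangled states of dimension $D$. Let $\rho_A$ be the reduced operator of the resulting vector.

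The network $G_{A|B}$ is obtained by joining $B$ to a source $s$ and $A$ to a sink $t$. Let $F$ be its maximal flow. The operator $\sigma_A=D^{F-|E_\partial|}\rho_A$ has mean trace $D^F$. We write its nonzero eigenvalues as
$$\lambda_1\le\lambda_2\le\dots\le\lambda_{D^F},\qquad\text{and put } y_j:=\log_D j\in[0,F].$$

Call two vertices of $G_{A|B}$ equivalent if no minimal cut separates them. The classes are the elements of the partial order $G^o_{A|B}$ [PQ80, HN25].

**Definition 2.1.** The network is *resolved* if every class other than $[s]$ and $[t]$ is a single vertex. Let $W$ be the set of these vertices and $m=|W|$. The *core* is obtained by contracting $[s]$ to $s$ and $[t]$ to $t$. Its edges are those that lie in some minimal cut, and their number $\mathcal V$ is the *volume*.

The classes $[s]$ and $[t]$ may be arbitrary. A maximal flow orients the core, and each $v\in W$ then has $d_v$ incoming and $d_v$ outgoing edges (Lemma 3.1).

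**Minimum cost flow.** Our flow problem lives on the following graph.

**Definition 2.2.** In the *split network*, each $v\in W$ is replaced by two vertices. The vertex $v^-$ carries the incoming edges, the vertex $v^+$ carries the outgoing edges, and a new edge, called a *bridge*, joins them.

Flows may use every edge in either direction. The original, or *ordinary*, edges have capacity $1$ and cost $0$. Bridges have unlimited capacity and cost $1$ per unit of flow. Let $c(y)$ be the minimal cost of a flow of value $y\in[0,F]$, and put
$$F_0:=\max\{y:c(y)=0\},\qquad \varphi(y):=\max(y,F_0)+c(y).$$

**Theorem A.** *Let $G_{A|B}$ be resolved. There is a constant $C$, depending only on the network, such that for large $D$, with probability at least $1-C/\log D$,*
$$(\log D)^{-C}\le \frac{\lambda_j}{D^{\varphi(y_j)-\mathcal V}}\le(\log D)^{C}\qquad\text{for all }1\le j\le D^F .$$
*In particular, $\lambda_1=D^{F_0-\mathcal V}$ up to a power of $\log D$.*

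The dual problem involves several cuts at once. A *height function* of order $\ell$ is a map $h$ from the vertices of the split network to $\{0,\dots,\ell\}$ with $h(s)=0$, $h(t)=\ell$ and $|h(v^+)-h(v^-)|\le1$ for all $v$. Equivalently, it is a family of $\ell$ nested cuts that uses no bridge twice. Put
$$\kappa_\ell:=\min_h\sum_{\{x,x'\}\text{ ordinary}}|h(x)-h(x')|.$$
Define Rényi entropies on the support by $S_\alpha=\frac1{1-\alpha}\log\sum_j(D^{-F}\lambda_j)^\alpha$.

**Corollary 2.3.** *For a resolved network and a fixed integer $\ell\ge0$, with probability tending to one,*
$$S_{-1/(\ell+1)}=\frac{F+\mathcal V+\kappa_\ell}{\ell+2}\,\log D+O(\log\log D).$$

For $\ell\ge m$ the coefficient is the area $F$. For $\ell=0$ it is $(F+\mathcal V)/2$.

**The smallest eigenvalues.** Delete $s$, $t$ and the bridges from the split network, and call the connected components *cells*. A cell is *open* if it had an edge to $s$ or $t$, and *closed* otherwise. Let $O$ be the set of vertices in open cells.

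For each $v\in W$, take an independent sequence $0<\beta_{v,1}<\beta_{v,2}<\cdots$ such that $(4\beta_{v,i}^2)_i$ is the Bessel point process of parameter $0$. For each closed cell $K$, take an independent array $Z_K$ of i.i.d. standard complex Gaussians indexed by $\mathbb N^K$. With the convention $i_{v^\pm}=i_v$, define
$$\Xi:=\sum_{\mathbf i\in\mathbb N^W}\ \prod_{v\in W}\beta_{v,i_v}^{-1}\prod_{K\text{ closed}}Z_K(\mathbf i|_K)\ \big|\mathbf i|_O\big\rangle\ \in\ \ell^2(\mathbb N^O).$$
This is a tensor network whose vertices are the cells and whose bonds are the original vertices.

If $F_0=0$, no cell touches both $s$ and $t$. Then $O=O_s\sqcup O_t$, and we regard $\Xi$ as a Hilbert–Schmidt operator from $\ell^2(\mathbb N^{O_s})$ to $\ell^2(\mathbb N^{O_t})$. Throughout, $s_1\ge s_2\ge\cdots$ denote singular values and $\|\cdot\|_p$ denotes the Schatten norm.

**Theorem B.** *Let $G_{A|B}$ be resolved and let $D\to\infty$.*

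1. *$D^{-\mathcal V}\sum_j\lambda_j^{-1}$ converges in law to $\|\Xi\|^2_2$, which is almost surely positive and finite.*
2. *If $F_0=0$, then $\Xi$ almost surely has infinite rank, and for every $k$,*
$$D^{\mathcal V}(\lambda_1,\dots,\lambda_k)\longrightarrow\big(s_1(\Xi)^{-2},\dots,s_k(\Xi)^{-2}\big)\quad\text{in law.}$$

**Networks of arbitrary size.** The last theorem requires no relation between $D$ and the size of the graph.

**Theorem C.** *Let $G_{A|B}$ be resolved, with $[s]=\{s\}$ and $[t]=\{t\}$, and let $D\ge3$.*

1. *We have*
$$\mathbb E\max_j\Big(\frac{D^{y_j+c(y_j)-\mathcal V}}{\lambda_j}\Big)^{1/2}\le(m+1)\prod_{v\in W}(5+2d_v\log D).$$
2. *Suppose that $y$ edge-disjoint directed paths from $s$ to $t$ avoid a set $Q\subseteq W$. If $e(Q)$ edges have both ends in $Q$, then*
$$D^{-y}\sum_{j\le D^y}\mathbb E\log\lambda_j\le-e(Q)\log D+2|Q|.$$
3. *Consider the $a\times a$ square lattice, with $B$ the left and bottom half-edges and $A$ the right and top ones. With an absolute constant $C$, for all $a$, $D$ and $j$,*
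$$\mathbb E\Big|\log\lambda_j+\big(2a^2-\tfrac12y_j^2\big)\log D\Big|\le C\big(a\log D+a^2\log\log D\big).$$

## 3. Random tensor networks

In this section we recall the moment formula and reduce a resolved network to a product of Gaussian gates. We identify a cut with its source side.

### 3.1. The Wick formula

For $\alpha\in\mathcal S_p$, let $|\alpha|$ be $p$ minus its number of cycles, and let $\gamma$ be the full cycle. For a Gaussian network normalized by $\mathbb E\operatorname{Tr}\rho=1$, the Wick formula reads [FLN24]
$$\mathbb E\operatorname{Tr}\rho^p=\sum_{\alpha}\ \prod_{\{x,x'\}}D^{-|\alpha_x^{-1}\alpha_{x'}|},\qquad \alpha_s=\mathrm{id},\quad\alpha_t=\gamma .$$

Suppose an edge carries a link state with Schmidt probabilities $\pi_i$. Its factor is then replaced by the product of $\sum_i\pi_i^{k}$ over the cycle lengths $k$ of $\alpha_x^{-1}\alpha_{x'}$. This is at most $(\max_i\pi_i)^{|\alpha_x^{-1}\alpha_{x'}|}$. Give such an edge the capacity $-\log_D\max_i\pi_i$.

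Since $|\alpha_x^{-1}\alpha_{x'}|\ge\big||\alpha_x|-|\alpha_{x'}|\big|$, the term of $\alpha$ is at most
$$\prod_{k=1}^{p-1}D^{-\operatorname{cap}(C_k)},\qquad C_k:=\{x:|\alpha_x|<k\}. \tag{1}$$
Each $C_k$ contains $s$ and not $t$.

### 3.2. Reduction to a circuit

**Lemma 3.1.** *A maximal flow saturates every edge of the core and orients it acyclically. Each $v\in W$ has equally many incoming and outgoing edges, and $\mathcal V=F+\sum_vd_v$.*

*Proof.* Every core edge lies in a minimal cut. A maximal flow saturates all edges of such a cut in the outward direction, so none of them lies on a directed cycle. Conservation gives the balance at $v$. Minimal cuts are closed under intersection and union, so $[s]$ and the complement of $[t]$ are minimal cuts. Counting edges by their tails gives the formula for $\mathcal V$. ∎

Conversely, every acyclic network that is balanced at its inner vertices is resolved. Indeed, the initial segments of a topological order are then minimal cuts.

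Put $n_v=D^{d_v}$. View the tensor at $v$ as an $n_v\times n_v$ matrix $G_v$ from its incoming to its outgoing edges, rescaled to have entries of variance $1/n_v$. Applying these gates in topological order defines an operator $X$ on $(\mathbb C^D)^{\otimes F}$.

**Lemma 3.2.** *With probability $1-O(1/D)$, each $\lambda_j$ equals the $j$-th smallest eigenvalue of $XX^*$ up to a factor $1+o(1)$, uniformly in $j$.*

*Proof.* Flatness estimates of this kind are known; see [CLP+24, RE26]. Let $J$ be the contraction of the tensors in $[s]$, viewed as a map from the $F$ edges leaving $[s]$ to $B$. Normalize it so that $\mathbb E J^*J=1$.

Expand $\mathbb E\operatorname{Tr}(J^*J)^p$ by the Wick formula. If an index is fixed by every $\alpha_x$ with $x\in[s]$, the corresponding factor $J^*J$ is replaced by its mean. By inclusion–exclusion, $\mathbb E\operatorname{Tr}(J^*J-1)^p$ is the sum of the terms with no such index. For these terms, $\max_{x\in[s]}|\alpha_x|\ge p/(2|V|)$.

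For $k$ up to this maximum, $C_k$ is a proper subset of the smallest minimal cut $[s]$, so it has capacity at least $F+1$. By (1),
$$\mathbb E\operatorname{Tr}(J^*J-1)^p\le(p!)^{|V|}D^{F-p/(2|V|)}.$$
Take $p=4|V|(F+1)$. Markov's inequality gives $\|J^*J-1\|\le D^{-1/(4|V|)}$ with probability $1-O(1/D)$.

The same holds for the map $J'$ associated with $[t]$. Finally, $\sigma_A=(J'XJ^{\mathsf T})(J'XJ^{\mathsf T})^*$, since the two sides are proportional and have the same mean trace. ∎

From now on, $\lambda_j$ denotes the $j$-th smallest eigenvalue of $XX^*$. Under the hypothesis of Theorem C this replacement is exact.

### 3.3. The inverse circuit

The operator $Y=(X^*)^{-1}$ is the same circuit with gates $(G_v^*)^{-1}$, and
$$\lambda_j=s_j(Y)^{-2}.$$
Let $b_{v,1}\le\dots\le b_{v,n_v}$ be the singular values of $n_vG_v$. By unitary invariance we may write
$$(G_v^*)^{-1}=U_{v^+}T_vU_{v^-},\qquad T_v=\operatorname{diag}(n_v/b_{v,i})_i .$$
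The $U_{v^\pm}$ are independent Haar unitaries, independent of $b=(b_{v,i})$.

Thus $Y$ is a tensor network on the split network, with $U_x$ at each vertex $x$ and $T_v$ on each bridge. Haar unitaries of size $n$ satisfy $\mathbb E\,U_{ij}\overline{U_{i'j'}}=\delta_{ii'}\delta_{jj'}/n$. Therefore any network $N$ built from distinct $U_x$ and deterministic edge operators satisfies
$$\mathbb E\|N\|_2^2=\prod_{\text{vertices }v^\pm\text{ of }N}\frac1{n_v}\ \prod_{\text{edges of }N}\|\text{edge operator}\|_2^2 . \tag{2}$$
An ordinary edge, whether open or contracted, contributes $D$.

## 4. Minimum cost flow

This section collects the properties of $c$ that we need. For $x\in[0,\infty)^W$, let $M(x)$ be the maximal flow in the split network when the bridge of $v$ has capacity $x_v$. By the max-flow min-cut theorem, $M$ is nondecreasing and $1$-Lipschitz for the $\ell^1$ norm. Also $F_0=M(0)\le M(x)\le F$.

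**Proposition 4.1.**

1. *The function $c$ is convex and is linear between consecutive integers, with slopes in $\{0,\dots,m\}$. Moreover $\varphi(F)=\mathcal V$.*
2. *For $y\in[F_0,F]$ there is $x\in\prod_v[0,d_v]$ with $\sum_vx_v=c(y)$ and $M(x)=y$.*
3. *We have $\kappa_\ell=\max_y(\ell y-c(y))$ and $c(y)=\max_{0\le\ell\le m}(\ell y-\kappa_\ell)$.*

*Proof.* (1) Optimal flows are obtained by successive integral augmentations along shortest paths, whose costs are nondecreasing [AMO93]. A simple path has integer cost at most $m$. A flow of value $F$ saturates the core, so it sends $d_v$ through the bridge of $v$. Hence $c(F)=\mathcal V-F$.

(2) Let $x_v$ be the absolute flow through the bridge of $v$ in an optimal flow of value $y$. Conservation at $v^-$ gives $x_v\le d_v$. We have $M(x)\ge y$ and $c(M(x))\le\sum_vx_v=c(y)$. Since $c$ is strictly increasing on $[F_0,F]$, it follows that $M(x)=y$.

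(3) Let $h$ be a real function with $h(s)=0$ and $h(t)=\ell$. For a flow $f$, summation by parts gives $\ell\cdot\operatorname{value}(f)=\sum_ef_e\nabla_eh$, where $e$ runs over all edges. Linear programming duality therefore gives
$$\max_y(\ell y-c(y))=\min_h\sum_{e\text{ ordinary}}|\nabla_eh|,$$
the minimum being over real $h$ with $|\nabla h|\le1$ on bridges.

Truncating $h$ to $[0,\ell]$ does not increase the sum. For $\theta$ uniform in $[0,1)$, the function $\lfloor h+\theta\rfloor$ is then a height function, with the same sum on average. This proves the first identity. The second follows from the first and (1). ∎

## 5. Moment computation

We now estimate the inverse circuit. The first estimate turns a height function into a bound on a Schatten quasi-norm.

**Proposition 5.1.** *For every core and every $\ell\ge0$,*
$$\mathbb E\|Y\|_{2/(\ell+1)}\le D^{(\mathcal V+\kappa_\ell)/2}\prod_{v\in W}(5+2d_v\log D).$$

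*Proof.* Let $h$ attain $\kappa_\ell$. Cutting along its level sets gives a factorization $Y=Y_\ell\cdots Y_0$. The factor $Y_k$ contains the unitaries of height $k$, together with an identity wire for each ordinary edge that passes through level $k$. If the ends of a bridge have different heights, we place $T_v^{1/2}$ on each side.

Given $b$, the factors are independent, and we apply (2) to each of them. An ordinary edge $e$ appears in $1+|\nabla_eh|$ factors. A bridge and its two ends contribute either
$$n_v^{-2}\operatorname{Tr}T_v^2=\sum_ib_{v,i}^{-2}\qquad\text{or}\qquad n_v^{-2}(\operatorname{Tr}T_v)^2=\Big(\sum_ib_{v,i}^{-1}\Big)^2 .$$
The second quantity is the larger. Hence
$$\mathbb E\Big[\prod_k\|Y_k\|_2^2\ \Big|\ b\Big]\le D^{\mathcal V+\kappa_\ell}\prod_v\Big(\sum_ib_{v,i}^{-1}\Big)^2 .$$

Hölder's inequality for Schatten quasi-norms gives $\|Y\|_{2/(\ell+1)}\le\prod_k\|Y_k\|_2$. Apply Jensen's inequality conditionally, and then average over $b$ using Lemma A.1(2). ∎

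*Proof of Theorem C(1).* For every $\ell$ we have $s_j(Y)\le j^{-(\ell+1)/2}\|Y\|_{2/(\ell+1)}$. Choose $\ell\le m$ with $c(y_j)=\ell y_j-\kappa_\ell$. Then
$$\Big(\frac{D^{y_j+c(y_j)-\mathcal V}}{\lambda_j}\Big)^{1/2}\le D^{-(\mathcal V+\kappa_\ell)/2}\|Y\|_{2/(\ell+1)} .$$
Bound the maximum over $j$ by the sum over $\ell\le m$, and use Proposition 5.1. ∎

The second estimate concerns arbitrary weights on the bridges. We shall use the following fact twice. For a Haar unitary of size $n\ge2$, the variable $\zeta=n|U_{11}|^2$ has density at most $1$ on $[0,\infty)$. Hence
$$\mathbb E\,\zeta^{-1/2}\le2,\qquad\mathbb E\log\zeta\ge-1. \tag{3}$$
By convexity, (3) also holds for any convex combination of variables with this law.

**Proposition 5.2.** *Let $R_v$ be nonzero, nonnegative diagonal matrices, and let $Y_R$ be the circuit with gates $U_{v^+}R_vU_{v^-}$. Put*
$$\Theta=D^F\prod_v\frac{\operatorname{Tr}R_v^2}{n_v},\qquad x_v=\log_D\frac{\operatorname{Tr}R_v^2}{\|R_v\|^2}.$$

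1. *For $\varepsilon>0$, we have $\mathbb P(\|Y_R\|_2^2<\varepsilon^2\Theta)\le2^m\varepsilon$.*
2. *With probability at least $1-1/D$, we have $\|Y_R\|^2\le e^{F+1}(2\lceil\log D\rceil)^{2m}\,\Theta\,D^{-M(x)}$.*

*Proof.* (1) Apply the gates one at a time. Let $Y'$ be the product of the gates preceding $v$, and let $\omega$ be the partial trace of $Y'Y'^*$ onto the incoming edges of $v$. After the gate $v$, the squared Hilbert–Schmidt norm is $\operatorname{Tr}(R_v^2U_{v^-}\omega U_{v^-}^*)$.

Diagonalize $\omega$. This trace equals $\|Y'\|_2^2\operatorname{Tr}R_v^2/n_v$ times a convex combination as in (3). Hence $\mathbb E(\|Y_R\|_2^2/\Theta)^{-1/2}\le2^m$, and Markov's inequality applies.

(2) Let $g$ be an $n\times n$ Gaussian matrix with entries of variance $1/n$. In its polar decomposition $g=U|g|$, the unitary $U$ is Haar and independent of $|g|$, and $\mathbb E|g|=\tau1$ for a scalar $\tau$. The mean normalized traces of $|g|^2$ and $|g|^4$ are $1$ and $2$. Hölder's inequality therefore gives $\tau\ge2^{-1/2}$.

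By Jensen's inequality, replacing the $2m$ unitaries by Gaussian matrices costs at most a factor $4^{mp}$ in the moment of order $2p$. For the Gaussian network, (1) applies with bridge capacities $x_v$. We obtain
$$\mathbb E\operatorname{Tr}(Y_RY_R^*)^p\le4^{mp}(p!)^{2m}\,\Theta^p\,D^{-(p-1)M(x)} .$$
Take $p=\lceil\log D\rceil$, and use Markov's inequality and $M(x)\le F$. ∎

## 6. Asymptotic behaviour of the eigenvalues

We prove Theorem A in this section. The following lemma shows that a part of $Y$ is unlikely to be cancelled by the other parts.

**Lemma 6.1.** *Let $Y(z)$ be a matrix that is affine in each of $z_1,\dots,z_m$, and let $Y_*$ be the coefficient of $z_1\cdots z_m$. If the $z_v$ are independent and uniform on the unit circle, then*
$$\mathbb P\Big(s_j(Y(z))<(\delta/2)^m\,s_{2^m(j-1)+1}(Y_*)\Big)\le(m\delta)^{2^{-m}} .$$

*Proof.* Call the event bad, and let $P$ be its probability. Take two independent copies $z_v^0,z_v^1$ of each variable. By $m$ applications of the Cauchy–Schwarz inequality, all $2^m$ points $z^\omega$, $\omega\in\{0,1\}^m$, are bad with probability at least $P^{2^m}$.

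On the other hand,
$$\sum_\omega(-1)^{|\omega|}Y(z^\omega)=\prod_v(z_v^0-z_v^1)\,Y_* .$$
The singular value of index $2^m(j-1)+1$ of the left side is at most $\sum_\omega s_j(Y(z^\omega))$. So all the points can be bad only if $|z_v^0-z_v^1|<\delta$ for some $v$. This has probability at most $m\delta$. ∎

*Proof of Theorem A.* We may assume $m\ge1$. Put $L=\log D$. We write $\lesssim$, $\gtrsim$ and $\approx$ for relations that hold up to a factor $L^C$, with $C$ depending only on the network. By Lemma A.1(3), with probability $1-O(1/L)$,
$$b_{v,i}\approx i\quad\text{for all }v,i,\qquad\text{and}\qquad\|G_v\|\le4\quad\text{for all }v. \tag{4}$$

*Lower bound on $\lambda_j$.* Theorem C(1) and Markov's inequality give $\lambda_j\gtrsim D^{y_j+c(y_j)-\mathcal V}$ for all $j$, with probability at least $1-1/L$. This settles the range $y_j\ge F_0$.

For the remaining indices, apply Proposition 5.2(2) with $R_v=T_v$, conditionally on (4). Here $\Theta=D^{\mathcal V}\prod_v\sum_ib_{v,i}^{-2}\lesssim D^{\mathcal V}$ and $M(x)\ge F_0$. Thus $\lambda_j\ge\|Y\|^{-2}\gtrsim D^{F_0-\mathcal V}$.

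*Upper bound on $\lambda_j$.* Condition on $b$ satisfying (4). Fix $y\in[F_0,F]$, and take $x$ from Proposition 4.1(2). Put
$$k_v=\lfloor D^{x_v}\rfloor,\qquad I_v=\{i:k_v/2<i\le k_v\}.$$
Then $D^{x_v}/4\le|I_v|\le D^{x_v}$. Let $R_v$ be $T_v$ with its entries outside $I_v$ replaced by zero.

Factoring through a minimal cut shows that $\operatorname{rank}Y_R\le D^{M(x)}=D^y$. By (4), the nonzero entries of $R_v$ are $\approx n_vD^{-x_v}$. Hence $\operatorname{Tr}R_v^2/\|R_v\|^2\approx D^{x_v}$, and
$$\Theta\approx D^F\prod_vn_vD^{-x_v}=D^{\mathcal V-c(y)} .$$
By Proposition 5.2 and the Lipschitz property of $M$, with probability $1-O(L^{-2})$,
$$\|Y_R\|_2^2\ge L^{-4}\Theta,\qquad\|Y_R\|^2\lesssim\Theta D^{-y}.$$

By the rank bound, the squared singular values below $\frac12L^{-4}\Theta D^{-y}$ sum to at most $\frac12L^{-4}\Theta$. So there are at least $q=\lceil L^{-C_1}D^y\rceil$ others, for a constant $C_1$. This gives
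$$s_q(Y_R)^2\gtrsim D^{\mathcal V-\varphi(y)} .$$

Now multiply the entries of $T_v$ in $I_v$ by a uniform phase $z_v$. The phases can be absorbed into the Haar unitaries, so the resulting operator $Y(z)$ has the law of $Y$. Its coefficient of $\prod_vz_v$ is $Y_R$. Apply Lemma 6.1 with $\delta=L^{-2^{m+1}}/m$ and $j=\lceil q/2^m\rceil$. We find that, with probability $1-O(L^{-2})$,
$$\lambda_j\lesssim D^{\varphi(y)-\mathcal V}\qquad\text{for all }j\le2^{-m}L^{-C_1}D^y. \tag{5}$$

Take a union bound over a net of $[F_0,F]$ that contains both endpoints, has mesh at most $1/L$, and has $O(L)$ points. Given $j$, use the smallest net point $y$ for which (5) applies. Then $y\le\max(y_j,F_0)+O(\log L/L)$. Since $\varphi$ is nondecreasing, Lipschitz, and constant on $[0,F_0]$, we obtain $\lambda_j\lesssim D^{\varphi(y_j)-\mathcal V}$.

If there is no such net point, then $j\approx D^F$, so $D^{\varphi(y_j)-\mathcal V}\approx1$. In that case $\lambda_j\le\|X\|^2\le16^m$ suffices. ∎

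*Proof of Corollary 2.3.* Put $p=1/(\ell+1)$. Summing over dyadic ranges of $j$ gives
$$\sum_j\lambda_j^{-p}\approx\max_yD^{y+p(\mathcal V-\varphi(y))}.$$
The maximum is attained in $[F_0,F]$, where the exponent equals $p(\mathcal V+\ell y-c(y))$. The maximum of $\ell y-c(y)$ is also attained there. By Proposition 4.1(3), the sum is $\approx D^{p(\mathcal V+\kappa_\ell)}$. Substitute this in the definition of $S_{-p}$. ∎

## 7. Limit law of the smallest eigenvalues

At the bottom of the spectrum, only finitely many indices on each bridge matter. The cells then behave as Gaussian tensors or as isometries.

*Proof of Theorem B.* Fix an index $i_v$ on every bridge. The network then factorizes over the cells. Let $N_K(\mathbf i|_K)$ be the contraction of the corresponding rows or columns of the unitaries in $K$, normalized by $\mathbb E\|N_K\|_2^2=1$. By (2),
$$D^{-\mathcal V/2}Y=\sum_{\mathbf i}\prod_vb_{v,i_v}^{-1}\bigotimes_KN_K(\mathbf i|_K). \tag{6}$$
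An edge from $s$ to $t$ contributes a further factor of Hilbert–Schmidt norm one, which we omit.

*Truncation.* Given $b$, the terms of (6) are orthogonal in $L^2$. Restricting to $i_v\le r$ for all $v$ therefore leaves an error of conditional mean square
$$\prod_v\sum_ib_{v,i}^{-2}-\prod_v\sum_{i\le r}b_{v,i}^{-2}.$$
By Lemma A.1(4), this tends to zero in probability as $r\to\infty$, uniformly in $D$.

For fixed $r$, the vector $(b_{v,i})_{i\le r}$ converges in law to $(\beta_{v,i})_{i\le r}$ [For93]. Together with Lemma A.1(4), this gives $\sum_i\beta_{v,i}^{-2}<\infty$ almost surely. The terms defining $\Xi$ are orthogonal given $\beta$, so that series converges in conditional $L^2$. It now suffices to treat fixed $r$.

*The cells.* The first $r$ columns of a Haar unitary arise from $r$ independent Gaussian vectors, with entries of variance $1/n$, by Gram–Schmidt orthogonalization. The change of basis tends to the identity in probability. We may therefore compute with Gaussian vectors. Different cells are independent.

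Consider a closed cell. In a mixed moment of the $N_K$, the Wick pairing $(\alpha_x)_{x\in K}$ has weight $\prod D^{-|\alpha_x^{-1}\alpha_{x'}|}$, the product being over the edges of $K$. Since $K$ is connected, only constant families $\alpha$ survive in the limit. These give the moments of $Z_K$, so the array $N_K$ converges in law to $Z_K$.

For an open cell, the same computation with two replicas gives
$$\mathbb E\big|\langle N_K(\mathbf i),N_K(\mathbf i')\rangle-\delta_{\mathbf i\mathbf i'}\big|^2=O(1/D).$$
Indeed, every nontrivial pairing loses a factor $D$ on an inner edge or on an open leg. The vectors $N_K(\mathbf i)$ are thus asymptotically orthonormal.

It follows that the Hilbert–Schmidt norm of the truncated sum converges in law to that of the truncated $\Xi$. If $F_0=0$, each open cell has all its open legs on one side of the bipartition. The singular values then converge as well.

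*Nondegeneracy.* Suppose $F_0=0$, and fix $r$. Form the graph whose nodes are $O_s$, $O_t$ and the closed cells, and whose edges are the bridges. Choose a simple path from $O_s$ to $O_t$. Consider the $r\times r$ minor of $\Xi$ in which the two open indices of this path range over $\{1,\dots,r\}$ and all other open indices equal $1$.

Condition on $\beta$ and on the entries of the $Z_K$ that have some index larger than $r$. The minor is then a polynomial in the remaining entries. Its part of highest possible degree is the corresponding minor of the truncated sum.

That part is not identically zero. To see this, let each $Z_K$ be the identity in the indices of the path, and let it force all other indices to equal $1$. The matrix is then diagonal with nonzero diagonal entries. Hence the minor is almost surely nonzero, and $\Xi$ has infinite rank.

The same argument for the single coefficient with all open indices equal to $1$ shows that $\Xi\ne0$ for any $F_0$. ∎

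## 8. Examples

### 8.1. Series network

For $m$ vertices on one wire, we have $\mathcal V=m+1$, $F_0=0$ and $c(y)=my$. Theorem A gives $\lambda_j\approx(j/D)^{m+1}$. With $\Delta_v=\operatorname{diag}(\beta_{v,i}^{-1})_i$, the limiting operator is
$$\Xi=\Delta_mZ_{m-1}\Delta_{m-1}\cdots Z_1\Delta_1 .$$
Its inverse squared singular values therefore form the hard edge process of [KZ14].

### 8.2. Two overlapping gates

Take three wires. Apply a gate $v$ to wires $1,2$ and then a gate $w$ to wires $2,3$. Here $F=3$ and $\mathcal V=7$.

There is a path of zero cost. It enters on wire $3$, runs backwards along wire $2$ from $w^-$ to $v^+$, and leaves on wire $1$. Each bridge forms a cut together with one ordinary edge, so $c(y)=2\max(y-1,0)$ and $F_0=1$. Thus
$$\lambda_j\approx\big(\max(j,D)/D^3\big)^3 .$$
The $D$ smallest eigenvalues are all of order $D^{-6}$.

If both gates act on all three wires, the partial order, the maximal flow and the limiting measure are unchanged. The smallest eigenvalue, however, is then of order $D^{-9}$.

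### 8.3. 2D lattice

Take the lattice of Theorem C(3), with vertices $v=(v_1,v_2)\in\{1,\dots,a\}^2$ and all edges oriented to the right or upwards. It is resolved, with $F=2a$ and $\mathcal V=2a^2+2a$. For $a\ge3$ its order is not series-parallel.

**Proposition 8.1.** *For this lattice, $F_0=0$ and $c(y)=\lceil y^2/2\rceil$ at every integer $y\in[0,2a]$.*

*Proof.* Give $v^-$ the level $v_1+v_2-2$ and $v^+$ the level $v_1+v_2-1$. Ordinary bulk edges preserve the level, and bridges change it by one. The inputs have levels $0,\dots,a-1$, and the outputs have levels $a,\dots,2a-1$. Each of these levels occurs twice.

An optimal integral flow of value $y$ is a sum of $y$ paths that use distinct inputs and distinct outputs, with no cancellation on bridges. Its cost is therefore at least
$$\sum_{r=0}^{y-1}\big(2\lfloor r/2\rfloor+1\big)=\lceil y^2/2\rceil .$$

For $0\le r<a$, consider the path that enters from the left at $(1,a-r)$, runs right to $(1+r,a-r)$, and then runs up. It has cost $2r+1$. These paths and their reflections in the diagonal are edge-disjoint, and the cheapest $y$ of them attain the bound. ∎

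All cells of the lattice are open. The bridges joining $O_s$ to $O_t$ are those on the antidiagonal. Theorem B gives
$$D^{2a(a+1)}\lambda_1\longrightarrow\prod_{v_1+v_2=a+1}\beta_{v,1}^2\ \prod_{v_1+v_2\ne a+1}\Big(\sum_i\beta_{v,i}^{-2}\Big)^{-1}\quad\text{in law.}$$

## 9. Results for networks of arbitrary size

Part (1) of Theorem C was proved in Section 5. The constants of Section 6 grow quickly with $m$, so for the remaining parts we use subharmonicity instead.

*Proof of Theorem C(2).* Call an edge *discarded* if it is not on one of the $y$ paths and does not have both ends in $Q$. Insert $\operatorname{diag}(1,z,\dots,z)$ on each discarded edge. For $v\in Q$, also multiply every entry of $T_v$ except the first by $z$. Call the resulting operator $Y(z)$.

For $|z|=1$, the singular values of $Y(z)$ have the same law as those of $Y$. The function
$$\sum_{j\le D^y}\log s_j(Y(z))=\log\big\|\wedge^{D^y}Y(z)\big\|$$
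is subharmonic in $z$. Its expectation at $z=1$ is therefore at least its expectation at $z=0$.

At $z=0$, the discarded edges are projected onto their first basis vector. After deleting zero rows and columns, $Y(0)=\xi Y'$. Here $\xi$ is the scalar obtained by contracting the tensors in $Q$. The operator $Y'$ is a circuit on $y$ wires, whose gates are square submatrices of the $(G_v^*)^{-1}$ with $v\notin Q$.

We first show that $\mathbb E\log|\det Y'|\ge0$. The squared modulus of a $k\times k$ Gaussian determinant, with entries of variance $1/n$, is distributed as $\prod_{i\le k}\Gamma_i/n$. Here $\Gamma_i$ is a Gamma variable of mean $i$. By Jacobi's formula for complementary minors, an $r\times r$ minor $\mu$ of an $n\times n$ inverse Gaussian matrix satisfies
$$\mathbb E\log|\mu|^2=-\sum_{n-r<i\le n}\mathbb E\log(\Gamma_i/n)\ge0 .$$
Since $|\det Y'|$ is a product of positive powers of such moduli, the claim follows.

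The scalar $\xi$ is $\prod_{v\in Q}n_v/b_{v,1}$ times the contraction of $2|Q|$ independent uniform unit vectors with a fixed tensor of squared norm $D^{e(Q)}$. Contract these vectors one at a time and use (3). This gives
$$\mathbb E\log|\xi|^2\ge e(Q)\log D-2|Q|-\sum_{v\in Q}\mathbb E\log b_{v,1}^2 .$$
The variable $b_{v,1}^2$ is exponential with mean one [Ede88], so $\mathbb E\log b_{v,1}^2\le0$. Combining the two estimates proves the claim. ∎

*Proof of Theorem C(3).* All constants in this proof are absolute. Put
$$g(y)=(2a^2-y^2/2)\log D,\qquad\mathcal R=a\log D+a^2\log\log D.$$
Proposition 8.1 gives $c(y)\ge y^2/2$ for all real $y\in[0,2a]$. By part (1) and Jensen's inequality, there is a random variable $\eta\ge0$ with $\mathbb E\eta=O(\mathcal R)$ such that
$$\delta_j:=\log\lambda_j+g(y_j)+\eta\ge0\qquad\text{for all }j .$$
It suffices to prove that $\mathbb E\delta_j=O(\mathcal R)$.

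For $0\le k\le a-1$, let $Q$ be the band $|v_1-v_2|<a-k$. Each of the two remaining corner triangles is balanced once its edges to $Q$ are removed. Each therefore carries $k$ edge-disjoint directed paths from $s$ to $t$.

We have $|Q|=a^2-k(k+1)$. Exactly $4a$ edges and half-edges leave $Q$, so $e(Q)=2|Q|-2a$. With $r=D^{2k}$, part (2) gives
$$\frac1r\sum_{i\le r}\mathbb E\log\lambda_i\le-g(2k)+O(\mathcal R).$$
Also $g(y_i)\le g(2k)+2a\log(r/i)$, and the average of $\log(r/i)$ over $i\le r$ is at most $1$. Hence $\frac1r\sum_{i\le r}\mathbb E\delta_i=O(\mathcal R)$. Since $\delta_i\ge0$, some $i\in(r/2,r]$ has $\mathbb E\delta_i=O(\mathcal R)$.

Given $j\le D^{2a-3}$, choose the least $k$ with $D^{2k}\ge2j$. Then $k\le a-1$, and the index $i$ just found satisfies $j<i\le jD^3$. Therefore $\delta_j\le\delta_i+6a\log D$, as required.

If $j>D^{2a-3}$, then $g(y_j)=O(a\log D)$ and $\mathbb E\log\lambda_j\le\log\mathbb E\operatorname{Tr}XX^*=2a\log D$. The bound follows in this case too. ∎

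## 10. Conclusion

For a resolved Gaussian network, the order of magnitude of every Schmidt coefficient is the value of a minimum cost flow problem. The top of the spectrum reflects the area of a minimal cut. The bottom reflects the volume swept out by all minimal cuts, and the scales between them reflect families of nested cuts.

Two questions remain open. The first is whether Theorem A holds for unresolved networks after each class is contracted. This would require sharp least singular value estimates for operators whose dimension can far exceed their number of random entries. The second is whether the two-sided, size-uniform estimate of Theorem C(3) extends from the lattice to every circuit.

## Appendix A. Small singular values of one Gaussian matrix

Estimates of the following type go back to [Sza91]. We include a proof in the complex case. Let $G$ be an $n\times n$ complex Gaussian matrix with entries of variance $1/n$. Let $b_1\le\dots\le b_n$ be the singular values of $nG$, and put $N(u)=\#\{i:b_i\le u\}$.

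**Lemma A.1.**

1. *$\mathbb E N(u)^2\le4u^2$.*
2. *$\mathbb E\sum_ib_i^{-1}\le5+2\log n$ and $\mathbb E\sum_{b_i>u}b_i^{-2}\le4/u$.*
3. *Let $n=D^d$ with $d$ fixed, and let $L=\log D$. With probability $1-O(1/L)$, we have $\|G\|\le4$ and $i/(2L)\le b_i\le256Li$ for all $i$.*
4. *The sums $\sum_ib_i^{-2}$ are tight, and $\sum_{i>r}b_i^{-2}\to0$ in probability as $r\to\infty$, uniformly in $n$.*

*Proof.* (1) Put $\Phi_u=\sum_iu^2/(u^2+b_i^2)$ and $H=(G^*G+u^2/n^2)^{-1}$. Gaussian integration by parts gives
$$\mathbb E\operatorname{Tr}GHG^*=\tfrac1n\,\mathbb E\big[\operatorname{Tr}H\,(n-\operatorname{Tr}GHG^*)\big].$$
Since $\operatorname{Tr}GHG^*=n-\Phi_u$ and $\operatorname{Tr}H=n^2\Phi_u/u^2$, this reads
$$\mathbb E\Phi_u^2=u^2(1-\mathbb E\Phi_u/n). \tag{7}$$
Now use $N(u)\le2\Phi_u$.

(2) By (1), $\mathbb EN(u)\le\min(4u^2,2u,n)$. Insert this in
$$\sum_ib_i^{-1}=\int_0^\infty N(w)w^{-2}\,dw,\qquad\sum_{b_i>u}b_i^{-2}\le\int_u^\infty2N(w)w^{-3}\,dw .$$

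(3) The bound $\|G\|\le4$ fails with exponentially small probability. By (1), $\mathbb P(b_i\le i/L)\le4/L^2$. A union bound over the $O(L)$ powers of two gives the lower bound on $b_i$.

For the upper bound, recall that the $b_i^2$ form a determinantal process with Hermitian kernel [For93]. A linear statistic whose test function takes values in $[0,1]$ therefore has variance at most its mean.

Let $4\le u\le n/4$. By (7), $\mathbb E\Phi_u\le u$, and so
$$(\mathbb E\Phi_u)^2\ge u^2(1-u/n)-u\ge u^2/2 .$$
Since $\Phi_u\le N(16u)+u^2\sum_{b_i>16u}b_i^{-2}$, part (2) gives $\mathbb EN(16u)\ge u/4$. Chebyshev's inequality yields $\mathbb P(N(16u)<u/8)\le16/u$.

Take $u=8Li$, with $i$ a power of two. If $u\le n/4$, then $b_i\le128Li$ except with probability $2/(Li)$. If $u>n/4$, then $128Li>4n\ge b_n$. Summing over the powers of two proves (3).

(4) By (1), $\mathbb P(b_1\le u)\le4u^2$ and $\mathbb P(N(u)>r)\le2u/r$. Combine these bounds with the second estimate in (2). ∎
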